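\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[colorlinks,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{times}

\newcommand{\innp}[1]{\left\langle #1 \right\rangle}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\adgt}{\textsc{adgt}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\smax}{smax}

\theoremstyle{plain}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Conjugate Gradients and Acceleration in Every Norm:\\
The Martingale View}
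\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exponent of the optimal convergence rate of black-box convex minimization in every infinite-dimensional Banach space. After $N$ queries, the optimal error is $N^{-1-2/q+o(1)}$ for smooth functions and $N^{-1/q+o(1)}$ for Lipschitz functions, where $q\in[2,\infty]$ is the martingale cotype exponent of the space. In particular, acceleration is possible if and only if the space has an equivalent uniformly convex norm. A duality gap argument shows that versions of conjugate gradients and of the methods of Nesterov and Nemirovski attain these rates. Our main contribution is the matching lower bound. It holds for randomized and parallel methods with exact subspace searches, and it has a quantitative form for finite-dimensional norms. It also refutes the conjecture that the oracle complexity of convex optimization is determined by the fat-shattering dimension.
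\end{abstract}

\section{Introduction}

In Euclidean space, acceleration can be obtained in several ways. The method of conjugate gradients (CG)~\cite{HS52} minimizes over the span of all past gradients, Nemirovski's method~\cite{NY83} searches a plane, and Nesterov's method~\cite{Nes83} uses no search. Diakonikolas and Orecchia~\cite{DO19note} showed that one argument, based on the Approximate Duality Gap Technique (\adgt)~\cite{DO19}, gives the optimal $1/N^2$ rate for all three. What it needs is a descent step and a single orthogonality condition per iteration. The many further conditions enforced by CG do not improve the order of the worst-case rate.

Much less is known when smoothness and distance are measured in another norm. Duality gap arguments then require a uniformly convex regularizer, and their rate depends on how convex it can be made. Matching lower bounds are known for $\ell_p$ and related spaces, but for a general norm the basic questions have remained open. Is a regularizer needed for acceleration, or only for our proofs of it? Could the stronger orthogonality of CG, or some entirely different method, do better?

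In this paper, we answer these questions at the level of the exponent, for every norm. Let $q\in[2,\infty]$ be the infimum of the numbers $s$ for which the space has an equivalent norm that is uniformly convex of degree $s$. For convex functions with $\nu$-H\"older gradients on any infinite-dimensional Banach space, we prove in Theorem~\ref{thm:main} that the optimal error after $N$ queries is
\[
    N^{-\nu-\frac{1+\nu}{q}+o(1)}.
\]
The same formula gives the best dimension-free rate for any family of finite-dimensional norms of unbounded dimension. The lower bound has no $o(1)$ term: it holds for every $N\ge2$, with an absolute constant. It remains valid if each query reveals the function and its gradient on an entire subspace of any prescribed finite dimension. Thus, the duality gap approach attains the optimal exponent in every norm.

The difficulty is that the absence of a good regularizer is witnessed only by a \emph{martingale} of gradients whose sum is large. Such a martingale defeats online algorithms, which face a new function in each round. It does not directly give a single hard function, because a late increment can affect the answer to an early query and so disclose the whole history. We overcome this by summing the increments over long blocks. When $q>2$, a block of length $m$ can have norm much larger than $\sqrt m$, while its value at any point chosen in advance is only of order $\sqrt m$. After normalization, future blocks are almost invisible to the queries, much like the future gradients of CG.

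\subsection{Related Work}

The complexity of convex minimization in $\ell_p$ spaces was studied by Nemirovski and Yudin~\cite{NY83} for Lipschitz functions. For smooth functions, the upper bounds are due to Nemirovski and Nesterov~\cite{NN85}, and the lower bounds to Guzm\'an and Nemirovski~\cite{GN15}. d'Aspremont, Guzm\'an, and Jaggi~\cite{AGJ18} proposed optimizing the regularizer for a general symmetric convex body, and established near-optimality for $\ell_p$ balls. Recent works~\cite{BGMM26,MBGM26,Log26} treat $\ell_p$ balls with regularity measured in a different norm. In the Euclidean case, Drori and Taylor~\cite{DT20} showed how to eliminate subspace searches without worsening the guarantee.

For general norms, Srebro, Sridharan, and Tewari~\cite{SST11} used the renorming theory of Pisier~\cite{Pis75} to prove that mirror descent is nearly optimal for \emph{online} optimization. For the minimization of a fixed function, the general lower bound we are aware of is in terms of the fat-shattering dimension of linear functions~\cite{Sri12}, which measures sums of fixed vectors with random signs. It gives the right exponent when such sums grow as fast as martingales. Sridharan~\cite[Section 10.1.2]{Sri12} asked whether this dimension always determines the complexity, a conjecture recently restated in~\cite{BGMM26}. We show that it does not.

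The exponents in our upper bounds are not new, as they can be obtained by combining~\cite{Pis75} with known methods~\cite{NN85,AGJ18}. The short derivation in Section~\ref{sec:upper} follows~\cite{DO19note}, and borrows the Burkholder potential from online learning~\cite{FRS18}, normalized gradient weights as in~\cite{RM26}, and the trade-off between descent and dual progress from~\cite{AO17}. In Section~\ref{sec:lower}, the shifted maximum of random linear functions comes from Nemirovski~\cite{Nem94}. The closest earlier argument is that of Diakonikolas and Guzm\'an~\cite{DG20}, who assume that suitable independent random vectors exist and construct them in $\ell_p$ spaces. Our protection against distant queries is inspired by the wall function of~\cite{BJLLS19}, and our use of blocks by the arguments of James~\cite{Jam64} and Maurey and Pisier~\cite{MP76}.

\subsection{Preliminaries}

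Throughout, $E\neq\{0\}$ is a real Banach space with norm $\|\cdot\|$, and $E^*$ is its dual, with norm $\|\cdot\|_*$. We minimize a convex function $f:E\to\rr$, taking the origin as the initial point.

\begin{definition}
For $\nu\in(0,1]$, the class $\cF_\nu(L,R)$ consists of the convex differentiable functions that have a minimizer $x^*$ with $\|x^*\|\le R$ and satisfy, for all $x,y\in E$,
\[
    \|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|^\nu .
\]
The class $\cF_0(L,R)$ consists of the convex $L$-Lipschitz functions with such a minimizer.
\end{definition}

A first-order method queries a point and receives the function value and a (sub)gradient. Its error is the smallest value it has seen, minus $f(x^*)$. Our lower bounds allow a much stronger oracle.

\begin{definition}
An \emph{$(N,K)$-method} adaptively chooses subspaces $V_1\subseteq\dots\subseteq V_N$ of $E$, each of dimension at most $K$, possibly using randomness. After choosing $V_k$, it receives $f(x)$ and $\nabla f(x)\in E^*$ for all $x\in V_k$. Its error is $\inf_{x\in V_N}f(x)-f(x^*)$.
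\end{definition}

A first-order method with $N$ queries is an $(N,N)$-method. Larger values of $K$ cover parallel queries, and exact line, plane, and span searches are included. All of our hard functions are differentiable, even for $\nu=0$.

\paragraph{Martingales in the Dual Space}
Call a sequence $\xi_1,\dots,\xi_n$ \emph{admissible} if it is a martingale difference sequence on a finite probability space with values in the unit ball. Define
\[
    \tau_E(n)=\sup\ \ee\|\xi_1+\dots+\xi_n\|_*,
\]
where the supremum is over admissible sequences in $E^*$. We omit the subscript when $E$ is fixed. The function $\tau$ is nondecreasing and subadditive, $\tau(1)=1$, and $\sqrt{n/2}\le\tau(n)\le n$ by Khintchine's inequality.

\begin{definition}
The \emph{exponent} of a family $\cE$ of Banach spaces is the number $q=q(\cE)\in[2,\infty]$ given by
\[
    1-\frac1q=\limsup_{n\to\infty}\frac{\log\sup_{E\in\cE}\tau_E(n)}{\log n}.
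\]
For a single space we write $q(E)$.
\end{definition}

This number has a geometric meaning, by the following result of Pisier~\cite{Pis75} (see also~\cite[Chapter 10]{Pis16}).

\begin{theorem}[Pisier]\label{thm:pisier}
Let $F$ be a Banach space and $1<p\le2$. If $F$ has an equivalent norm with modulus of smoothness $O(t^p)$, then sums of admissible sequences of length $n$ in $F$ have $L_2$ norm $O(n^{1/p})$. Conversely, this bound implies that $F$ is reflexive and has an equivalent norm with modulus of smoothness $O(t^{s})$, for each $1<s<p$. Every uniformly smooth space has such a norm for some $s>1$.
\end{theorem}

Lemma~\ref{lem:tail} below lets us pass between $L_1$ and $L_2$ norms. By the duality between smoothness and convexity, $q(E)$ is therefore the infimum of the $s\ge2$ for which $E$ has an equivalent norm with modulus of convexity $\Omega(t^s)$. This is the \emph{martingale cotype exponent} of $E$. It is finite exactly when $E$ has an equivalent uniformly convex norm, that is, when $E$ is superreflexive. For example, $q(\ell_p)=\max\{p,2\}$ for $1<p<\infty$, and $q(\ell_1)=q(\ell_\infty)=\infty$.

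\section{Acceleration in Every Norm: the Approximate Duality Gap}\label{sec:upper}

As in \adgt, we estimate $f(x^*)$ from both sides. Write $x_k$ for the query points, $g_k=\nabla f(x_k)$, and $\hat g_k=g_k/\|g_k\|_*$. We may assume that $g_k\ne0$, since otherwise $x_k$ is optimal. Unless stated otherwise, $f\in\cF_\nu(L,R)$ with $\nu>0$.

\paragraph{Upper Bound}
Choose $d_k\in E$ with $\innp{\hat g_k,d_k}=1$ and $\|d_k\|^{1+\nu}\le1+\nu$. By H\"older continuity, $f(x_k-\rho d_k)\le f(x_k)-\rho\|g_k\|_*+L\rho^{1+\nu}$ for $\rho\geq0$. Minimizing the right-hand side, or searching along $d_k$, gives a point $y_k$ with
\begin{equation}\label{eq:descent}
    f(y_k)\le f(x_k)-\rho\|g_k\|_*+L\rho^{1+\nu},\qquad\forall\rho\ge0 .
\end{equation}
We set $y_0=0$.

\paragraph{Lower Bound}
For any point $v_k$, convexity gives
\begin{equation}\label{eq:lower}
    f(x^*)\ge f(x_k)+\innp{g_k,v_k-x_k}-\|g_k\|_*\beta_k,\qquad\text{where }\ \beta_k:=\innp{\hat g_k,v_k-x^*}.
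\end{equation}
The usual role of a regularizer is to keep the $\beta_k$ small on average. This can be done directly from the definition of $\tau$.

\begin{proposition}\label{prop:dual}
Let $E$ be reflexive and $n\ge1$. There is a rule that chooses $v_k$ from $\hat g_1,\dots,\hat g_{k-1}$ so that, for any unit vectors $\hat g_1,\dots,\hat g_n$ and any $\|x^*\|\le R$, we have $\sum_{k=1}^n\beta_k\le R\tau(n)$.
\end{proposition}
\begin{proof}
Let $U_j(z)=\sup\ee\|z+\xi_1+\dots+\xi_j\|_*$, the supremum being over admissible sequences. Fix $z$ and $j\ge1$. For $\|g\|_*\le1$, let $\widehat U(g)$ be the supremum of $\ee\, U_{j-1}(z+\xi)$ over finitely supported $\xi$ in the unit ball with mean $g$. This function is concave and bounded, so it has a supergradient $-v\in E^{**}=E$ at the origin. Concatenating admissible sequences shows that $\widehat U(0)\le U_j(z)$. Hence
\[
    U_{j-1}(z+g)\le\widehat U(g)\le U_j(z)-\innp{g,v},\qquad\forall\,\|g\|_*\le1 .
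\]
Let $z_k=\hat g_1+\dots+\hat g_k$, and set $v_k=Rv$, where $v$ corresponds to $z=z_{k-1}$ and $j=n-k+1$. Telescoping gives $\sum_k\innp{\hat g_k,v_k}\le R\tau(n)-R\|z_n\|_*$. Adding $-\innp{z_n,x^*}\le R\|z_n\|_*$ completes the proof.
\end{proof}

\subsection{The Change in the Gap}

One condition on $x_k$ couples the two estimates.

\begin{lemma}\label{lem:gap}
Suppose that $y_k$ satisfies~\eqref{eq:descent} and that, for some $t\in[0,1]$ and $y\in E$,
\begin{equation}\label{eq:coupling}
    f(x_k)\le(1-t)f(y)+t\big(f(x_k)+\innp{g_k,v_k-x_k}\big).
\end{equation}
Then, for every $\beta\ge\max\{\beta_k,0\}$,
\begin{equation}\label{eq:gap}
    f(y_k)-f(x^*)\le(1-t)\big(f(y)-f(x^*)\big)+L(t\beta)^{1+\nu}.
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:lower} and~\eqref{eq:coupling}, $f(x_k)-f(x^*)\le(1-t)(f(y)-f(x^*))+t\beta\|g_k\|_*$. Now use~\eqref{eq:descent} with $\rho=t\beta$.
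\end{proof}

Suppose that~\eqref{eq:gap} is applied $I$ times in succession with the same $\beta$, using $t=2/(i+1)$ the $i$-th time. Multiplying the $i$-th inequality by $i(i+1)$ and summing, we find that the final error is at most
\begin{equation}\label{eq:sum}
    L(2\beta)^{1+\nu}(I+1)^{-\nu}.
\end{equation}

\subsection{Three Accelerated Methods}\label{sec:methods}

Assume for now that $E$ is reflexive, and let
\[
    B_\nu(n)=\frac{LR^{1+\nu}}{n^\nu}\Big(\frac{\tau(n)}{n}\Big)^{1+\nu}.
\]

\paragraph{Nemirovski's Plane Search}
Take $v_k$ from Proposition~\ref{prop:dual}, and let $x_k$ minimize $f$ over the span of $y_{k-1}$ and $v_k$, assuming that the minimum is attained. Then $f(x_k)\le f(y_{k-1})$ and $\innp{g_k,v_k-x_k}=0$. Hence~\eqref{eq:coupling} holds for $y=y_{k-1}$ and all $t$, the values $f(y_k)$ are nonincreasing, and $\beta_k\ge0$ by~\eqref{eq:lower}. At least $n/2$ indices satisfy $\beta_k\le2R\tau(n)/n$. Applying~\eqref{eq:sum} to them gives $f(y_n)-f(x^*)\le32B_\nu(n)$.

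\paragraph{Conjugate Gradients}
Let $x_k$ instead minimize $f$ over the span of $y_1,\dots,y_{k-1},v_1,\dots,v_k$. The same two properties hold, so the same bound follows. In a Hilbert space we may take $d_k=\hat g_k$ and, by symmetry, take $v_k$ to be a multiple of $z_{k-1}$. The search space is then the span of past gradients, and on quadratics we recover classical CG.

\paragraph{A Nesterov-Type Method}
No search is necessary: by convexity, $x_k=(1-t)y+tv_k$ satisfies~\eqref{eq:coupling}. Fix $n\ge2$, and let $t=2/n$, $\beta=R\tau(n)/n$, and $\Delta_0=nL(t\beta)^{1+\nu}\le4B_\nu(n)$. A \emph{stage} starts from a point $y$ with error at most $2\Delta$, where $\Delta\ge\Delta_0$, and from a fresh copy of the rule in Proposition~\ref{prop:dual}. Each step forms $x_k$ from $y$ and the current point of the rule, and computes $y_k$. If $f(y_k)\le f(y)-\Delta/n$, it replaces $y$ by $y_k$. Otherwise, it passes $\hat g_k$ to the rule. The stage ends after $n$ steps of either kind.

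After $n$ replacements, the error is at most $\Delta$. Among $n$ steps of the other kind, one has $\beta_k\le\beta$, and for that step~\eqref{eq:gap} gives $2(f(y)-f(x^*))\le\Delta+\Delta_0\le2\Delta$. So a stage halves the error bound with at most $4n$ queries. The initial error is at most $LR^{1+\nu}\le n^3\Delta_0$. Hence $O(n\log n)$ first-order queries give error at most $4B_\nu(n)$.

\paragraph{The Remaining Cases}
For $\nu=0$, take $x_k=v_k$. By~\eqref{eq:lower}, the error after $n$ queries is at most $L\min_k\beta_k\le B_0(n)$. Finally, in any space, reflexive or not, the choice $v_k=0$ gives $\beta_k\le R$. Taking $x_k=\frac{k-1}{k+1}y_{k-1}$ and using~\eqref{eq:sum}, we obtain error $O(LR^{1+\nu}/N^\nu)$ with $N$ queries. For $\nu=0$, this holds already at the initial point.

\section{Optimality: Hard Functions from Martingales}\label{sec:lower}

We now show that these exponents cannot be improved. In a run of Euclidean CG, each gradient annihilates everything that is already known, and the error bound is governed by how close convex combinations of normalized gradients come to zero. The following definition asks for the same two features in a general norm.

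\begin{definition}\label{def:seq}
Let $u_1,\dots,u_N\in E^*$ be random vectors on a finite probability space, adapted to a filtration $(\cG_k)$ with $\cG_0$ trivial. They form a \emph{$(\theta,\sigma,M)$-sequence} if:
\begin{enumerate}
\item[(a)] for all $k$, all $x\in E$, and all even $r\ge2$, we have $\ee[\innp{u_k,x}^r\mid\cG_{k-1}]\le(\sigma\sqrt r\,\|x\|)^r$;
\item[(b)] with probability at least $e^{-M}$, we have $\max_k\|u_k\|_*\le1$ and $\dist(0,\conv\{u_1,\dots,u_N\})>\theta$.
\end{enumerate}
\end{definition}

The event in (b) may be very unlikely. We can afford to condition on it because $\sigma$ will be made small while $M$ stays fixed. To verify (a), we use a standard fact. If $X$ is a sum of real martingale differences bounded by constants $c_i$, and $s^2\ge\sum_ic_i^2$, then
\begin{equation}\label{eq:moments}
    \ee X^r\le(s\sqrt r)^r\qquad\text{for all even } r\ge2.
\end{equation}
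This follows from the Azuma--Hoeffding bound $\ee e^{\pm\lambda X}\le e^{\lambda^2s^2/2}$ and from $|X|^r\le(\frac{r}{e\lambda})^re^{\lambda|X|}$, with $\lambda=\sqrt r/s$.

\subsection{Blocks of a Martingale}

We first show that the sum of an admissible sequence is rarely much larger than $\tau$.

\begin{lemma}\label{lem:tail}
Let $S_t=\xi_1+\dots+\xi_t$ for an admissible sequence of length $m$ in $E^*$. Then $\pp[\|S_m\|_*>3j\tau(m)]\le2^{-j}$ for all integers $j\ge0$, and $\ee\|S_m\|_*^2\le64\tau(m)^2$.
\end{lemma}
\begin{proof}
Let $T_0=0$, and let $T_{i+1}$ be the first $t\in(T_i,m]$ with $\|S_t-S_{T_i}\|_*\ge2\tau(m)$, or $\infty$ if there is none. Given the past up to a finite $T_i$, the later increments, stopped at $T_{i+1}$, form an admissible sequence of length at most $m$. By Markov's inequality, $T_{i+1}$ is finite with conditional probability at most $1/2$. If $T_j=\infty$, then $\|S_m\|_*\le j(2\tau(m)+1)\le3j\tau(m)$. This proves the tail bound, which in turn gives $\ee\|S_m\|_*^2\le9\tau(m)^2\sum_{j\ge0}(2j+1)2^{-j}=54\tau(m)^2$.
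\end{proof}

The next lemma turns a large sum into a convex hull that stays away from the origin. Given $z_1,\dots,z_M\in E^*$ and $I\subseteq\{1,\dots,M\}$, write $D(I)=\dist(0,\conv\{z_t:t\in I\})$.

\begin{lemma}\label{lem:hull}
Let $N\ge2$ and $\theta=N^{-\gamma}$, where $0<\gamma\le1/2$. Suppose that $\|z_t\|_*\le1$ for all $t$ and that $\|\sum_tz_t\|_*>2M^{1-\gamma}/\theta$. Then there are $j\ge1$ and a set $I$ of size $N^j$ such that $D(I)>\theta^j$, while $D(I')\le\theta^{j-1}$ for every set $I'$ of size $N^{j-1}$.
\end{lemma}
\begin{proof}
Suppose that $D(I)\le\theta^j$ for every $j\geq0$ and every $I$ of size $N^j$. Fix $x$ with $\|x\|\le1$, and sort the numbers $\innp{z_t,x}$ in decreasing order. Let $1\le s\le M$ and $j=\lfloor\log_Ns\rfloor$. Taking for $I$ the indices of the $N^j$ largest numbers, we see that the $s$-th largest is at most $D(I)\le\theta^j\le s^{-\gamma}/\theta$. Summing over $s$ gives $\innp{\sum_tz_t,x}\le2M^{1-\gamma}/\theta$ for all such $x$, a contradiction.

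So $D(I)>\theta^j$ for some $j$ and some $I$ of size $N^j$. Take the smallest such $j$. It is positive because $\|z_t\|_*\le1$.
\end{proof}

We can now construct the sequences of Definition~\ref{def:seq} from any martingale that grows polynomially faster than $\sqrt n$.

\begin{proposition}\label{prop:blocks}
For each $\epsilon\in(0,1/2]$ there is an integer $c$ with the following property. Let $N\ge2$, $M=N^c$, and $0\le\kappa\le1/2-\epsilon$. If $\tau(n)\ge n^{1-\kappa}$ and $n^{\epsilon/2}>M$, then $E^*$ contains a $(\theta,\sigma,M)$-sequence of length $N$ with
\[
    \theta=N^{-\kappa-\epsilon},\qquad\sigma=M^3n^{-\epsilon/2}.
\]
\end{proposition}
\begin{proof}
Let $J=\lceil\log_2(2048M^2)\rceil$. Choose $c$ so large that, for all $N\ge2$,
\begin{equation}\label{eq:M}
    M^{\epsilon/2}\ge24J\sqrt N\qquad\text{and}\qquad(e/2)^M\ge2048M .
\end{equation}

\emph{Choosing the block length.} Let $\alpha=1-\kappa-\epsilon/2\in[1/2,1]$ and $a_i=\tau(M^i)/M^{i\alpha}$. We have $a_0=1<n^{\epsilon/2}/M$. On the other hand, if $n\le M^i<Mn$, then $a_i\ge n^{1-\kappa}/(Mn)^\alpha\ge n^{\epsilon/2}/M$. So there is an $i$ with $a_i<n^{\epsilon/2}/M\le a_{i+1}$. For $m=M^i$, this and the subadditivity of $\tau$ give
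\begin{equation}\label{eq:scale}
    \tau(Mm)\ge M^\alpha\tau(m),\qquad\tau(m)\ge\frac{\tau(Mm)}{M}\ge\frac{n^{\epsilon/2}}{M^2}\sqrt m .
\end{equation}

\emph{Forming the blocks.} Take an admissible sequence of length $Mm$ whose sum has expected norm at least $\tau(Mm)/2$. Split it into $M$ consecutive blocks of length $m$. Let $Z_t$ be the sum of the $t$-th block divided by $\tau(m)$, and let $Y=\|\sum_tZ_t\|_*$. Then $\ee Y\ge M^\alpha/2$ by~\eqref{eq:scale}, and $\ee Y^2\le64M^2$ by Lemma~\ref{lem:tail}. The Paley--Zygmund inequality and Lemma~\ref{lem:tail} yield
\[
    \pp\Big[Y>\frac{M^\alpha}{4}\Big]\ge\frac{(\ee Y)^2}{4\,\ee Y^2}\ge\frac1{1024M},\qquad
    \pp\Big[\max_t\|Z_t\|_*>3J\Big]\le M2^{-J}\le\frac1{2048M}.
\]
Set $z_t=Z_t/(3J)$. With probability at least $1/(2048M)$, all the $z_t$ lie in the unit ball and
\[
    \Big\|\sum_tz_t\Big\|_*>\frac{M^\alpha}{12J}\ge\frac{2M^{1-\kappa-\epsilon}}{\theta},
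\]
where we used~\eqref{eq:M} and $\theta\ge N^{-1/2}$. On this event, Lemma~\ref{lem:hull} applies with $\gamma=\kappa+\epsilon$. There are at most $2^M$ index sets. Hence some \emph{deterministic} set $I$, of size $N^j$, satisfies the conclusion of the lemma with probability at least $2^{-M}/(2048M)\ge e^{-M}$.

\emph{Defining the sequence.} Split $I$ into $N$ consecutive groups $I_1,\dots,I_N$ of size $N^{j-1}$. Let $u_k$ be $\theta^{1-j}$ times a point of minimum norm in $\conv\{z_t:t\in I_k\}$, selected as a function of these vectors alone. Let $\cG_k$ describe the martingale up to the end of block $\max I_k$. Then $(u_k)$ is adapted. Whenever $I$ satisfies the conclusion of Lemma~\ref{lem:hull},
\[
    \|u_k\|_*=\theta^{1-j}D(I_k)\le1,\qquad\dist(0,\conv\{u_1,\dots,u_N\})\ge\theta^{1-j}D(I)>\theta .
\]
This proves (b).

For (a), note that $\theta^{1-j}\le\sqrt M$, so that $\innp{u_k,x}^r\le M^{r/2}\sum_{t\in I_k}\innp{z_t,x}^r$. Given $\cG_{k-1}$, each $\innp{z_t,x}$ with $t\in I_k$ is a sum of $m$ martingale differences bounded by $\|x\|/\tau(m)$. By~\eqref{eq:moments} and~\eqref{eq:scale},
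\[
    \ee[\innp{u_k,x}^r\mid\cG_{k-1}]\le M^{r/2+1}\big(M^2n^{-\epsilon/2}\sqrt r\,\|x\|\big)^r\le(\sigma\sqrt r\,\|x\|)^r .\qedhere
\]
\end{proof}

\subsection{The Hard Functions}

A general norm cannot be used as a smoothing kernel. We instead smooth a maximum two arguments at a time, in a way whose cost does not grow with the number of arguments. Let $\psi(t)=e^{t-1}$ for $t\le1$ and $\psi(t)=t$ for $t\ge1$. Given $\delta>0$, define
\[
    \smax(a,b)=b+\delta\,\psi\Big(\frac{a-b}{\delta}\Big),\qquad
    \smax(a_0,\dots,a_N)=\smax\big(a_0,\smax(a_1,\dots,a_N)\big),
\]
with $\smax(a)=a$. Since $\psi$ is convex, $0<\psi'\le1$, and $\psi(t)\ge\max\{t,0\}$, the function $\smax$ is convex, nondecreasing in each argument, and at least the maximum. Moreover, $\smax(a,b)=a$ when $a\ge b+\delta$, and therefore
\begin{equation}\label{eq:local}
    a_j\ge a_{j+1}+\delta\ \text{ for all } k\le j<N\quad\Longrightarrow\quad\smax(a_0,\dots,a_N)=\smax(a_0,\dots,a_k).
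\end{equation}

\begin{lemma}\label{lem:smooth}
Let $h_0,\dots,h_N:E\to\rr$ be convex $C^2$ functions with $|h_k'|\le G$ and $h_k''\le H$ along every line traversed at unit speed. Then $f=\smax(h_0,\dots,h_N)$ is convex and $G$-Lipschitz, and $\nabla f$ is $(H+4G^2/\delta)$-Lipschitz.
\end{lemma}
\begin{proof}
Convexity follows from the monotonicity and convexity of $\smax$. Restrict to a line, and let $\Phi_k=\smax(h_k,\dots,h_N)$ and $\pi=\psi'((h_k-\Phi_{k+1})/\delta)$. Then $\Phi_k'=\pi h_k'+(1-\pi)\Phi_{k+1}'$, so $|\Phi_k'|\le G$ by downward induction. As $\ln\psi'$ is $1$-Lipschitz, $\pi$ is Lipschitz and $|\pi'|\le2G\pi/\delta$ almost everywhere. Thus, almost everywhere,
\[
    \Phi_k''=\pi h_k''+(1-\pi)\Phi_{k+1}''+\pi'(h_k'-\Phi_{k+1}')\le\pi\Big(H+\frac{4G^2}{\delta}\Big)+(1-\pi)\Phi_{k+1}''.
\]
By induction, each $\Phi_k'$ is Lipschitz with constant $H+4G^2/\delta$. For a convex function, the resulting quadratic upper bound implies the same Lipschitz bound on the gradient, in any norm~\cite[Theorem 2.1.5]{Nes18}.
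\end{proof}

We apply this to shifted copies of the linear functions $\innp{u_k,\cdot}$. Property (a) alone hides future vectors from bounded queries. To hide them from whole subspaces, we add to each piece a small convex term that depends only on the past and is very likely to dominate the future.

\begin{proposition}\label{prop:hard}
Let $N\ge2$, $K\ge1$, $\zeta\in(0,1)$, and $\delta>0$. Suppose that $E^*$ contains a $(\theta,\sigma,M)$-sequence of length $N$ with
\begin{equation}\label{eq:small}
    0<22Nr^{3/2}\sigma\le\delta,
\end{equation}
where $r$ is the smallest even integer that is at least $(2N+2)\big(K\ln(4N+3)+M+\ln(N/\zeta)\big)$. Then there is a finitely supported distribution on convex functions such that:
\begin{enumerate}
\item[(i)] each function has a minimizer in the unit ball, is $(1+\delta/2)$-Lipschitz, and has a gradient that is Lipschitz with constant $\delta+(2+\delta)^2/\delta$;
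\item[(ii)] every $(N,K)$-method has error at least $\theta-(N+1)\delta$ with probability at least $1-\zeta$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\eta=2\sigma\sqrt r$ and $\lambda=1+1/N$. For $0\le k\le N$, define the $\cG_k$-measurable functions
\[
    W_k(x)=\Big(\ee\Big[\sum_{j>k}\innp{u_j,x}^r\Bigm|\cG_k\Big]\Big)^{1/r},\qquad w_k(x)=\big(\eta^r+W_k(x)^r\big)^{1/r}.
\]
Each $W_k$ is a seminorm, and $W_k(x)\le\eta\|x\|$ by (a), since $N^{1/r}\le2$. Let $b_N=2$ and $b_k=\lambda b_{k+1}+6$ for $1\le k<N$, so that $b_k\le6N(e-1)\le11N$. Our function is $f=\smax(h_0,\dots,h_N)$, where
\[
    h_0(x)=-\theta+\delta,\qquad h_k(x)=\innp{u_k,x}+b_kw_{k-1}(x)-k\delta\quad(1\le k\le N).
\]
The hard distribution is the law of $f$ conditioned on the event in (b).

\emph{Proof of (i).} We can write $w_k(x)=\|(\eta,Tx)\|_r$, where $T$ is a linear map into a finite-dimensional $\ell_r$ space and $\|T\|\le\eta$. Differentiating along a unit direction $d$ and using H\"older's inequality gives $|w_k'|\le\|Td\|_r\le\eta$ and $w_k''\le(r-1)\|Td\|_r^2/w_k\le r\eta$. By~\eqref{eq:small}, $b_kr\eta\le\delta$. So, on the event in (b), Lemma~\ref{lem:smooth} applies with $G=1+\delta/2$ and $H=\delta$.

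On the same event, some $x^*$ in the unit ball satisfies $\innp{u_k,x^*}\le-\theta$ for all $k$. Otherwise, separating $\{(\innp{u_k,x})_k:\|x\|\le1\}$ from $(-\infty,-\theta]^N$ in $\rr^N$ would give a convex combination of the $u_k$ of norm at most $\theta$. Since $b_kw_{k-1}(x^*)\le2b_k\eta\le\delta$, we have $h_k(x^*)\le-\theta+\delta-k\delta$ for all $k\ge0$. By monotonicity and~\eqref{eq:local}, $f(x^*)\le-\theta+\delta$. As $f\ge h_0$ everywhere, $x^*$ is a minimizer and $f(x^*)=-\theta+\delta$.

\emph{Proof of (ii).} It suffices to consider deterministic methods. We first work without conditioning. Consider a simulated run in which round $k$ is answered using $f_k=\smax(h_0,\dots,h_k)$. If the method is undefined on a simulated history, let it keep its current subspace. Since $f_k$ is $\cG_k$-measurable, the simulated subspace $V_k$ is $\cG_{k-1}$-measurable. Let $\Omega_k$ be the event that
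\begin{equation}\label{eq:event}
    \widetilde W(x):=\big(\innp{u_k,x}^r+W_k(x)^r\big)^{1/r}\le\lambda W_{k-1}(x),\qquad\forall x\in V_k .
\end{equation}

To bound its probability, condition on $\cG_{k-1}$. For every $x$ we have $\ee\,\widetilde W(x)^r=W_{k-1}(x)^r$. In particular, the seminorm $\widetilde W$ vanishes on the kernel of $W_{k-1}$. Passing to a quotient, we may regard $W_{k-1}$ as a norm on $V_k$. For $\iota=1/(2N+1)$, its unit sphere has an $\iota$-net of size at most $(1+2/\iota)^K=(4N+3)^K$. By Markov's inequality, $\widetilde W\le1+\iota$ on the whole net, except with probability at most
\[
    (4N+3)^K(1+\iota)^{-r}\le(4N+3)^Ke^{-r/(2N+2)}\le\zeta e^{-M}/N .
\]
In that case, the maximum $s$ of $\widetilde W$ on the sphere satisfies $s\le1+\iota+\iota s$, so $s\le\frac{1+\iota}{1-\iota}=\lambda$. Therefore $\Omega=\bigcap_k\Omega_k$ fails with probability at most $\zeta e^{-M}$. Conditioned on the event in (b), it fails with probability at most $\zeta$.

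Suppose that $\Omega$ holds, and let $x\in V_k$. The subspaces are nested, so~\eqref{eq:event} gives $|\innp{u_j,x}|\le\lambda w_{j-1}(x)$ and $w_j(x)\le\lambda w_{j-1}(x)$ for all $j\ge k$. Consequently, for $k\le j<N$,
\[
    h_j(x)-h_{j+1}(x)\ge\big(b_j-\lambda-\lambda(b_{j+1}+\lambda)\big)w_{j-1}(x)+\delta=(6-\lambda-\lambda^2)\,w_{j-1}(x)+\delta>\delta .
\]
By continuity and~\eqref{eq:local}, $f=f_k$ in a neighborhood of $V_k$. Thus the simulated run is the actual run on $f$. Finally, for $x\in V_N$,
\[
    f(x)\ge h_N(x)\ge(2-\lambda)w_{N-1}(x)-N\delta\ge-N\delta .
\]
Subtracting $f(x^*)=-\theta+\delta$ completes the proof.
\end{proof}

Combining the two propositions gives a lower bound for an individual norm, in any dimension.

\begin{theorem}\label{thm:finite}
For each $\epsilon\in(0,1/2]$ there is a constant $C$ with the following property. Let $E$ be a Banach space, $N\ge2$, $K\ge1$, $\zeta\in(0,1)$, and $0\le\kappa\le1/2-\epsilon$. Suppose that $\tau_E(n)\ge n^{1-\kappa}$ for some $n\ge(NK/\zeta)^C$, and let $\theta=N^{-\kappa-\epsilon}$. Then, for each $\nu\in[0,1]$, there is a finitely supported distribution on $\cF_\nu(L,R)$ under which every $(N,K)$-method, with probability at least $1-\zeta$, has error at least
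\begin{equation}\label{eq:final}
    \frac{LR^{1+\nu}\theta^{1+\nu}}{30N^\nu}\quad\text{if }\nu>0,\qquad\qquad(1-\zeta)LR\theta\quad\text{if }\nu=0 .
\end{equation}
\end{theorem}
\begin{proof}
Let $\delta=\theta/(2N+2)$ if $\nu>0$, and $\delta=\zeta\theta/(2N+2)$ if $\nu=0$. Take $M$ from Proposition~\ref{prop:blocks} and $r$ from Proposition~\ref{prop:hard}. The numbers $M$, $r$, and $1/\delta$ are bounded by powers of $NK/\zeta$ whose exponents depend only on $\epsilon$. So, for $C$ large enough, $n^{\epsilon/2}>M$ and $\sigma=M^3n^{-\epsilon/2}$ satisfies~\eqref{eq:small}. Both propositions then apply.

If $\nu>0$, the error is at least $\theta/2$. Since $\theta/(3N)\le\delta\le1/6$, the gradient is Lipschitz with constant $5/\delta\le15N/\theta$, and so
\[
    \|\nabla f(x)-\nabla f(y)\|_*\le\min\Big\{2+\delta,\ \frac{15N}{\theta}\|x-y\|\Big\}\le15\Big(\frac N\theta\Big)^\nu\|x-y\|^\nu .
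\]
If $\nu=0$, the error is at least $(1-\zeta/2)\theta$, and $f$ is $(1+\zeta/2)$-Lipschitz. In both cases, a suitable multiple of $f(x/R)$ belongs to $\cF_\nu(L,R)$ and gives~\eqref{eq:final}.
\end{proof}

We arrive at the main result. A family has \emph{unbounded dimension} if $\sup_{E\in\cE}\dim E=\infty$. A single infinite-dimensional space is such a family.

\begin{theorem}\label{thm:main}
Let $\cE$ be a family of Banach spaces of unbounded dimension, let $\nu\in[0,1]$, and set
\[
    a=\nu+\frac{1+\nu}{q(\cE)} .
\]
\begin{enumerate}
\item[(i)] On every $E\in\cE$, some deterministic first-order method with $N$ queries has error at most $LR^{1+\nu}N^{-a+o(1)}$ on $\cF_\nu(L,R)$. The $o(1)$ term is uniform over $\cE$.
\item[(ii)] For all $N\ge2$, $K\ge1$, and $\zeta\in(0,1)$, there are $E\in\cE$ and a distribution on $\cF_\nu(L,R)$ under which every $(N,K)$-method has error at least $\frac1{32}LR^{1+\nu}N^{-a}$, with probability at least $1-\zeta$. For $\nu=0$, the factor $\frac1{32}$ can be replaced by any number smaller than $1$.
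\end{enumerate}
\end{theorem}
\begin{proof}
Write $q=q(\cE)$. If $q<\infty$, every $E\in\cE$ is reflexive by Lemma~\ref{lem:tail} and Theorem~\ref{thm:pisier}, and $B_\nu(n)\le LR^{1+\nu}n^{-a+o(1)}$. Part (i) then follows from the search-free methods of Section~\ref{sec:methods}, with $n$ of order $N/\log N$. If $q=\infty$, it follows from the choice $v_k=0$ made there.

For (ii), we may decrease $\zeta$, so it suffices to prove~\eqref{eq:final} for values of $\theta$ arbitrarily close to $N^{-1/q}$.

If $q>2$, take a small $\epsilon>0$ and $\kappa=1/q+\epsilon$. By the definition of $q$, there are arbitrarily large $n$ such that $\tau_E(n)\ge n^{1-\kappa}$ for some $E\in\cE$. Theorem~\ref{thm:finite} applies with $\theta=N^{-1/q-2\epsilon}$.

If $q=2$, we use Dvoretzky's theorem~\cite{Dvo61}. For all $\epsilon\in(0,1/2)$ and $m$, it gives $E\in\cE$ and $e_1,\dots,e_{Nm}\in E^*$ such that $(1-\epsilon)\|c\|_2\le\|\sum_ic_ie_i\|_*\le\|c\|_2$ for all $c\in\rr^{Nm}$. In particular, $\sum_i\innp{e_i,x}^2\le\|x\|^2$. Split the $e_i$ into $N$ groups of size $m$. Let $u_k$ be the sum of the $k$-th group with independent random signs, divided by $\sqrt m$. By~\eqref{eq:moments}, this is a $(\theta,m^{-1/2},0)$-sequence with $\theta=(1-2\epsilon)/\sqrt N$. For large $m$, Proposition~\ref{prop:hard} applies, and~\eqref{eq:final} follows as in the proof of Theorem~\ref{thm:finite}.
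\end{proof}

The hard functions attain their global minima in the ball of radius $R$, so the lower bounds also hold for minimization constrained to that ball.

\subsection{Acceleration in the Martingale View}

We close with four consequences.

\paragraph{When Acceleration Is Possible}
Let $E$ be infinite-dimensional. If $E$ has an equivalent uniformly convex norm, then $q(E)<\infty$, and smooth functions can be minimized at a rate polynomially faster than $1/N$. Otherwise, the optimal error on $\cF_1(L,R)$ is $\Theta(LR^2/N)$, and on $\cF_0(L,R)$ no fixed number of queries improves on the initial guarantee $LR$. There is no intermediate case. If some method guarantees an error below $LR^2/(32N)$ for even one $N\ge2$, then $E$ has an equivalent uniformly convex norm.

\paragraph{Conjugate Gradients versus Generic Acceleration}
The bound in Theorem~\ref{thm:main}(ii) does not depend on $K$. In every infinite-dimensional space, therefore, the three methods of Section~\ref{sec:methods} have the optimal exponent, and subspace searches, parallelism, and randomization cannot improve it. The theorem also relates the different function classes: if the optimal exponent for Lipschitz functions is $b$, then the one for smooth functions is $1+2b$.

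\paragraph{Nearly Dimension-Free Rates}
Let $E_d$ be a normed space of dimension $d$, for $d=1,2,\dots$. Suppose that some first-order methods achieve error $d^{o(1)}LR^2/N^2$ on $\cF_1(L,R)$, uniformly in $N$ and with probability at least $1/2$. We claim that $\tau_{E_d}(n)\le d^{o(1)}\sqrt n$ for all $n\le d^b$, for each fixed $b>0$. The methods of Section~\ref{sec:methods} then achieve the same rate on all polynomial horizons.

Indeed, suppose that for some $s>0$ and infinitely many $d$ there is an $n\le d^b$ with $\tau_{E_d}(n)\ge d^s\sqrt n$. Then $n\ge d^{2s}$ and $\tau_{E_d}(n)\ge n^{1/2+s/b}$. Apply Theorem~\ref{thm:finite} with $\kappa=1/2-s/b$, $\epsilon=s/(2b)$, $\zeta=1/3$, and $N=K=\lfloor d^c\rfloor$ for a small constant $c>0$. The resulting lower bound $LR^2N^{-2+s/b}/30$ contradicts the assumption.

\paragraph{The Fat-Shattering Conjecture}
Vectors $g_1,\dots,g_k$ in the dual unit ball are \emph{$\epsilon$-shattered} if there are reals $s_i$ such that, for each $\omega\in\{\pm1\}^k$, some $x$ in the unit ball has $\omega_i(\innp{g_i,x}-s_i)\ge\epsilon$ for all $i$. The largest such $k$ is the fat-shattering dimension at scale $\epsilon$. Summing over $i$ and averaging over $\omega$ shows that shattered vectors satisfy $\ee\|\sum_i\omega_ig_i\|_*\ge k\epsilon$.

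James~\cite{Jam78} constructed a nonreflexive Banach space $F$ of type $2$. In it, $\ee\|\sum_{i\le k}\omega_ig_i\|\le T\sqrt k$ for a constant $T$ and all $g_i$ in the unit ball. Let $\cE$ consist of the duals of the finite-dimensional subspaces of $F$. Every $E\in\cE$ has fat-shattering dimension at most $T^2/\epsilon^2$ at every scale $\epsilon$, the same order as in a Hilbert space. However, $q(\cE)=\infty$, since otherwise $F$ would be reflexive by Theorem~\ref{thm:pisier}. By Theorem~\ref{thm:main}, for every $N\geq2$ there is an $E\in\cE$ on which all methods with $N$ queries have worst-case expected error at least $0.99LR$ on $\cF_0(L,R)$. Hence no function of the fat-shattering dimension bounds the oracle complexity, and the question of~\cite{Sri12} has a negative answer.

\section{Conclusion}

We have shown that one number, the martingale cotype exponent, determines the optimal exponent of black-box convex minimization in every norm, and that duality gap arguments always attain it. Several questions remain. Our bounds differ by a factor $N^{o(1)}$, so we do not know whether an exact $O(1/N^2)$ rate forces the existence of a strongly convex regularizer. We use the same norm for smoothness and for the distance to the minimizer, and it would be interesting to treat two unrelated norms. Finally, the rule of Proposition~\ref{prop:dual} is not computationally efficient in general. We do not know whether a polynomial-time method can attain the optimal exponent given only an oracle for the norm.

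\end{document}
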